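\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\Tc}{\mathcal{T}_{\mathsf c}}
\newcommand{\Tn}{\mathcal{T}_{\mathsf n}}
\newcommand{\R}{\mathcal{R}}

\begin{document}

\title{\bf Estimating Local Average Treatment Regime Effects Over Arbitrarily Many Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how long a sequence of instrumented treatments can be before its local effects cease to be estimable. \citet{PC} identify the probability of each compliance type, and the mean outcome within it, through products of inverse propensity weights. We replace these products by a polynomial identity that needs no independence of compliance across periods. With $N$ users, type probabilities can then be estimated at a polynomial rate over any horizon. For means and regime effects, suppose that the instruments adapt to past treatments and outcomes but not to past instruments, and let $s$ count the periods in which the target type does not comply. Uniformly consistent estimation is possible if and only if $s\le N^{o(1)}$, whatever the horizon, whereas unbiased weighting needs $s=O(\log N)$. We find the exact exponent of the minimax risk between these two thresholds. When $s$ is a power of $N$, the risk for means converges to an explicit step function of that power. No design improves the threshold for all types. Designs that remember past instruments can reduce the feasible horizon to a multiple of $\log N$, which we determine for full compliers.
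\end{abstract}

\noindent{\it Keywords:} instrumental variable regime, compliance type, long horizon, minimax risk, population recovery.

\section{Introduction}

Many experiments encourage a treatment again and again, and leave each decision to the subject. The instrumental variable regime (IVR) model of \citet{PC} carries the approach of \citet{IA} and \citet{Ab} over to this setting. In each period a subject is a complier, a never-taker or an always-taker, and the sequence of these labels is the subject's compliance type. The main results of \citet[Theorems 4.2 and 4.3 and Equation (4.2)]{PC} are weighting formulas for the probability of a type and for its mean outcome. These lead to local average treatment regime effects (LATRE).

Their advertising example shows what such formulas leave open. A platform randomizes each day whether to show an ad, and the user decides whether to click. We may ask how clicking affects purchases among users who respond to the ad on weekends and never on weekdays. Inverse weighting certifies that a user never responds on weekdays by waiting for one who was shown the ad on every weekday. After a hundred weekdays of fair coin flips, no sample contains such a user.

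Other work on identification is extensive. Under the same first-stage restriction, complier effects are identified without independence of compliance across periods \citep{Mi,BP,Pi}. \citet{SS} identify certain effects when take-up depends on the whole history and noncompliance is one-sided. These papers hold the number of periods under study fixed. We show that when this number grows, every unbiased weighting formula has exponentially large variance in the worst case.

Our proposal is to let the weight depend on an auxiliary variable. Its expectation is a polynomial whose constant term is the parameter of interest. The usual formulas evaluate this polynomial at zero, where the weight is very noisy. We evaluate it where the weight is stable, and extrapolate.

For type probabilities, this reduces the problem to lossy population recovery, and the rate of \citet{PSW} carries over to every adaptive design. Outcome means do not reduce to that problem. When an instrument exposes a weekday responder, it also changes that user's treatment, so the outcome that we need to subtract is lost. Our main result, Theorem \ref{main}, gives the resulting minimax theory. It raises the feasible number of noncompliance periods from $O(\log N)$ to $N^{o(1)}$, removes every restriction on the number of compliance periods, and shows that no estimator can go further. We know of no earlier result of this kind.

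Section \ref{model} sets out the model, and Section \ref{two} explains the method with two periods. Section \ref{results} states the general results. Section \ref{app} works them out for fair coin flips. Section \ref{concl} discusses related literature and remaining questions. Longer proofs are in the appendices.

\section{The Instrumental Variable Regime Model}\label{model}

We observe $N\ge3$ independent, identically distributed users. A user's record is
\[
(O_0,Z_0,W_0,O_1,\dots,Z_T,W_T,O_{T+1}).
\]
Here $Z_j\in\{0,1\}$ is an instrument, $W_j\in\{0,1\}$ is a treatment, $O_0=X_0$ holds the initial covariates, and $O_j=(Y_j,X_j)$ holds later outcomes and covariates. Overbars denote histories, and $H_j=(\overline O_j,\overline W_{j-1})$. Let $U$ collect $X_0$, the potential treatments $W_j(0),W_j(1)$ and the potential outcomes $O_{j+1}(\overline w_j)$.

\begin{assumption}\label{a1}\emph{(Consistency and Exclusion)}
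$W_j=W_j(Z_j)$ and $O_{j+1}=O_{j+1}(\overline W_j)$.
\end{assumption}

\begin{assumption}\label{a2}\emph{(Sequential Randomization)}
$P(Z_j=z\mid U,\overline Z_{j-1})=e_j(z\mid H_j,\overline Z_{j-1})$ for known functions $e_j$.
\end{assumption}

We call $e=(e_j)$ the design, and write $e_j(z)$ when the history is clear.

\begin{assumption}\label{a3}\emph{(Positivity)}
$e_j(z)\ge p$ for all $j$, $z$ and histories, where $p\in(0,1/2]$ is fixed.
\end{assumption}

Throughout, $q=1-p$ and $\alpha=p/q$.

\begin{assumption}\label{a4}\emph{(Monotonicity)}
$W_j(1)\ge W_j(0)$ for all $j$.
\end{assumption}

Set $G_j=\cc$ if $W_j(1)>W_j(0)$. Otherwise let $G_j\in\{0,1\}$ be the common value of the two potential treatments. The compliance type is $G=(G_0,\dots,G_T)$, and its coordinates may be arbitrarily dependent. Fix a target type $g$ and put
\[
\Tc=\{j:g_j=\cc\},\qquad \Tn=\{j:g_j\ne\cc\},\qquad s=|\Tn|.
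\]
For a known function $u=u(\overline O_{T+1},\overline W_T)$ with $|u|\le1$, define
\[
\pi_g=P(G=g),\qquad \theta_g=\E[u\,\one\{G=g\}],\qquad \mu_g=\theta_g/\pi_g .
\]

For outcomes we use one more condition. It concerns only the design, and Theorem \ref{memory} shows that it cannot be dropped.

\begin{assumption}\label{a5}\emph{(No Instrument Memory)}
$e_j$ depends on the history only through $H_j$.
\end{assumption}

A regime $d$ for type $g$ draws $W_j$ from a distribution $d_j(\cdot\mid H_j)$ for $j\in\Tc$, and keeps $W_j=g_j$ for $j\in\Tn$. Let $u^d$ be the resulting value of $u$. The LATRE is $\tau_g(d,d')=\E[u^d-u^{d'}\mid G=g]$. Under Assumption \ref{a5}, users of type $g$ follow the regime $d_j=e_j$ in the experiment. Hence
\begin{equation}\label{effect}
\tau_g(d,d')=\E[u(\Lambda_d-\Lambda_{d'})\mid G=g],\qquad
\Lambda_d=\prod_{j\in\Tc}\frac{d_j(W_j\mid H_j)}{e_j(W_j\mid H_j)}.
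\end{equation}
We consider regimes with $\Lambda_d\le B$ at every history. Taking $B=p^{-k}$ covers all regimes that override the design in at most $k$ periods. Some such condition is needed even under perfect compliance, because a long fixed treatment sequence is almost never observed.

Finally, fix $\pi_0\in(0,1/2]$ and define the minimax risks
\[
\R_N(g,e)=\sup_{|u|\le1}\ \inf_{\widehat\mu}\ \sup_{\pi_g\ge\pi_0}\E(\widehat\mu-\mu_g)^2,
\qquad \R_N(g)=\sup_e\R_N(g,e).
\]
The innermost supremum is over laws of $U$ satisfying Assumption \ref{a4}. The last is over designs satisfying Assumptions \ref{a3} and \ref{a5}. Define $\R^\tau_N(g)$ in the same way for $\tau_g(d,d')$, with a further outer supremum over regimes with $\Lambda_d,\Lambda_{d'}\le B$.

Positive constants $c,C$ depend only on $p$ and $\pi_0$ unless we say otherwise. In limits, $N\to\infty$, and $T$ and $g$ may vary with $N$.

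\section{Identification Results For Two Periods}\label{two}

\subsection{A Polynomial Weight}

Take $T=1$ and $g=(\cc,0)$. Suppose that $Z_1$ is an independent coin with success probability $p$. The variable $M_0=\one\{W_0\ne Z_0\}/e_0(Z_0)$ vanishes for users who comply in period $0$, and has conditional mean one for everybody else. Consider
\[
\Psi(x)=(1-pM_0+pM_0x)\,(1-W_1)\,\big\{1-\alpha x(Z_1/p-1)\big\},
\]
and write $t=q+px$. Averaging over the instruments removes the period $1$ always-takers. Every other disagreement with $g$ contributes one factor $t$. Thus
\[
\E[u\Psi(x)]=\theta_g+\theta_{(1)}t+\theta_{(2)}t^2,\qquad |\theta_g|+|\theta_{(1)}|+|\theta_{(2)}|\le1 .
\]
The linear term comes from the types $(0,0)$, $(1,0)$ and $(\cc,\cc)$. The quadratic term comes from $(0,\cc)$ and $(1,\cc)$.

\subsection{Recovering The Local Mean}

At $t=0$ the weight equals $(1-M_0)(1-W_1)Z_1/p$. This is the kappa of \citet{Ab} times the usual weight for never-takers. It is unbiased, but its variance can be multiplied by a constant with each added period. At $x=0$, that is $t=q$, the weight lies in $[0,1]$.

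We therefore estimate the first few derivatives of the polynomial at $t=q$ and extrapolate to $t=0$. The bound on the coefficients controls the extrapolation error, and it remains the same for any number of periods.

\section{Main Identification And Estimation Results}\label{results}

\subsection{First Step Identification}

For $j\in\Tc$, let $M_j=\one\{W_j\ne Z_j\}/e_j(Z_j)$. For $j\in\Tn$, let
\[
M_j=\frac{\one\{W_j=Z_j\ne g_j\}}{e_j(Z_j)},\qquad I_j=\frac{\one\{Z_j\ne g_j\}}{e_j(Z_j)}.
\]
Define two polynomials with observable coefficients:
\begin{align*}
\Phi(x)&=\prod_{j=0}^T(1-pM_j+pM_jx),\\
\Psi(x)&=\prod_{j\in\Tc}(1-pM_j+pM_jx)\prod_{j\in\Tn}\one\{W_j=g_j\}\big\{1-\alpha x(I_j-1)\big\}.
\end{align*}
Let $D=|\{j:G_j\ne g_j\}|$. Write $\|f\|_1$ for the sum of the absolute coefficients of $f$.

\begin{theorem}\label{ident}
Suppose that Assumptions \ref{a1}--\ref{a4} hold.
\begin{itemize}
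\item[(i)] $\|\Phi\|_1=1$, and $\E[\Phi(x)\mid U]=(q+px)^D$ for all complex $x$.
\item[(ii)] $\|\Psi\|_1\le2^s$, and $\E|\Psi(x)|^2\le(1+\alpha|x|^2)^s$ for $|x|\le1$.
\item[(iii)] Under Assumption \ref{a5}, $\E[u\Psi(x)\mid U]=r(U)(q+px)^D$. Here $r(U)$ does not depend on $x$, $|r(U)|\le1$, and $r(U)=\E[u\mid U]$ when $G=g$.
\end{itemize}
\end{theorem}

Setting $x=-1/\alpha$ gives identification formulas of the familiar kind:
\[
P(G=g\mid X_0)=\E[\Phi(-1/\alpha)\mid X_0],\qquad
\E[u\mid G=g,X_0]=\frac{\E[u\Psi(-1/\alpha)\mid X_0]}{P(G=g\mid X_0)}.
\]
The gain comes from the other values of $x$, since no bound in the theorem involves $T$.

\subsection{Probability Estimation}

For a real sequence $h=(h_k)_{k\ge0}$, write $\langle h,\sum_ka_kx^k\rangle=\sum_kh_ka_k$. Our estimators are
\[
\widehat\pi=\frac1N\sum_{i=1}^N\langle h,\Phi^i\rangle,\qquad
\widehat\theta=\frac1N\sum_{i=1}^Nu^i\langle h,\Psi^i\rangle .
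\]
By parts (i) and (iii) of Theorem \ref{ident}, each has absolute bias at most
\[
\beta(h)=\sup_{n\ge0}\big|\langle h,(q+px)^n\rangle-\one\{n=0\}\big|.
\]
The next lemma supplies two choices of $h$. The first is an explicit version of the trade-off found by \citet{PSW}.

\begin{lemma}\label{weights}
(a) For each $L\ge0$ there is an $h$ with $\beta(h)\le\exp(-L)$ and $\sup_k|h_k|\le C\exp\{L(1/\alpha-1)\}$.

(b) For each integer $m\ge1$ there is an $h$, vanishing for $k\ge m$, such that $\beta(h)\le q^m$ and
\[
\Big\langle h,\sum_ka_kx^k\Big\rangle^2\le(3q/\rho)^{2m}\sum_ka_k^2\rho^{2k}
\]
for every real polynomial and every $\rho\in(0,1/2]$.
\end{lemma}

We use one published lower bound. In lossy population recovery, $N$ strings are drawn from an unknown law on $\{0,1\}^k$, and each bit is erased independently with probability $q$. Let $R^*(N,k)$ be the minimax mean squared error for the probability of the zero string. By \citet[Theorem 1]{PSW}, root mean squared error $\delta$ uniformly in $k$ requires $N\ge c\{\delta\log(1/\delta)\}^{-2/\alpha}$ for small $\delta$. Consequently,
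\begin{equation}\label{psw}
\sup_kR^*(N,k)\ge cN^{-\alpha}/\log^2N .
\end{equation}

\begin{theorem}\label{prob}
Under Assumptions \ref{a1}--\ref{a4}, one can choose $h$ so that
\[
\E(\widehat\pi-\pi_g)^2\le CN^{-\alpha}
\]
for every horizon, type and design. The exponent $\alpha$ cannot be increased.
\end{theorem}

\begin{proof}
Use Lemma \ref{weights}(a) with $L=(\alpha/2)\log N$. Since $\|\Phi\|_1=1$, the variance is at most $\sup_kh_k^2/N$. Both it and the squared bias are at most $CN^{-\alpha}$.

For the converse, code a bit $0$ as $G_j=\cc$ and a bit $1$ as $G_j=0$. Take independent instruments with $P(Z_j=1)=p$. Then $W_j$ reveals the bit when $Z_j=1$, and $W_j=0$ otherwise. Estimating the share of full compliers is thus lossy population recovery, and \eqref{psw} applies.
\end{proof}

\subsection{Local Means And Treatment Regime Effects}

We first record the limit of unbiased weighting.

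\begin{proposition}\label{unbiased}
For every $g$ there are a design with independent instruments satisfying Assumption \ref{a3}, a function $u$, and a law with $\pi_g\ge1/2$, at which every unbiased estimator of $\theta_g$ has variance at least
\[
p^{-s}(4pq)^{-|\Tc|}/(6N).
\]
\end{proposition}

So unbiased weighting needs $s=O(\log N)$, and it needs $T=O(\log N)$ if $p<1/2$. To describe what is actually possible, put
\[
\ell=\frac{\log N}{\log(2+s/\log N)},\qquad
\eta_m=\min_{\substack{\deg Q<m\\ Q(0)=1}}\ \sup_{n=1,2,\dots}q^n|Q(n)|,
\]
where $Q$ ranges over real polynomials.

\begin{theorem}\label{main}
Under Assumptions \ref{a1}--\ref{a5}, the following hold for arbitrary horizons and types.
\begin{itemize}
\item[(i)] $c\exp(-C\ell)\le\R_N(g)\le C\exp(-c\ell)$. In particular,
\[
\R_N(g)\to0\quad\text{if and only if}\quad\log(1+s)=o(\log N).
\]
\item[(ii)] $\R_N(g)\le C(4^s/N)^\alpha$. For each $s$, the supremum of $\R_N(g)$ over horizons and types with $s$ noncompliance periods is at least $cN^{-\alpha}/\log^2N$. This supremum is therefore $N^{-\alpha+o(1)}$ when $s=o(\log N)$.
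\item[(iii)] If $s/\log N\to\infty$ and $\log s=o(\log N)$, then
\[
\R_N(g)=q^{(2+o(1))\ell}.
\]
\item[(iv)] If $m\ge1$ is a fixed integer, $s^{m-1}/N\to0$ and $s^m/N\to\infty$, then
\[
\R_N(g)\to\Big(\min\Big\{1,\ \frac{1-\pi_0}{\pi_0}\,\eta_m\Big\}\Big)^2 .
\]
\end{itemize}
\end{theorem}

The lower bounds use independent instruments. They also survive the cross-period independence condition of \citet[Assumption 2.5]{PC}, provided that $X_0$ may be continuous; see Appendix \ref{indep}.

\begin{corollary}\label{latre}
We have $\R^\tau_N(g)\le B^2\R_N(g)$. If $B\ge2$ is fixed and $\Tc\ne\emptyset$, parts (i)--(iii) of Theorem \ref{main} hold for $\R^\tau_N(g)$, with constants that may also depend on $B$.
\end{corollary}

\subsection{The Role Of The Design}

A design can be tailored to a single type that is specified in advance. However, no design moves the threshold for all types.

\begin{theorem}\label{anydesign}
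Fix $\Tn$, and let $e$ be any design, possibly violating Assumptions \ref{a3} and \ref{a5}. The maximum of $\R_N(g,e)$ over the $2^s$ types with noncompliance set $\Tn$ obeys the lower bounds in parts (i), (iii) and (iv) of Theorem \ref{main}, with $p=q=1/2$.
\end{theorem}

By this criterion, fair coins attain the best exponent in case (iii) and the best limit in case (iv).

In the other direction, instrument memory can do great harm. Without it, the mean of full compliers can be estimated at rate $N^{-\alpha}$ over any horizon. With it, there is a sharp logarithmic threshold.

\begin{theorem}\label{memory}
Let $p<1/2$, $g=(\cc,\dots,\cc)$ and $K=(q-p)\log(q/p)$. Let $\R_N^{\rm mem}$ be the supremum of $\R_N(g,e)$ over all designs satisfying Assumption \ref{a3}. If $\limsup KT/\log N<1$, then $\R_N^{\rm mem}\to0$. If $\liminf KT/\log N>1$, then $\liminf\R_N^{\rm mem}>0$.
\end{theorem}

\section{Application}\label{app}

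We return to the advertising example. The numbers in this section are calculated from the theorems, not simulated.

\subsection{Setup}

Let the instruments be fair coins, and let $\pi_0=1/2$. For each user, let $a$ count the periods in $\Tc$ with $W_j\ne Z_j$, and let $b$ count the periods in $\Tn$ with $Z_j\ne g_j$. Then
\[
\Psi(x)=\one\{W_j=g_j\ \forall j\in\Tn\}\;x^a(1-x)^b(1+x)^{s-b}.
\]
Here $\eta_1=1/2$, $\eta_2=1/7$ and $\eta_3=1/17$. The last two values are attained by $Q(n)=1-5n/7$ and $Q(n)=1-15n/17+9\binom n2/17$. They are optimal by \eqref{dual} below, applied to $1-3t+4t^3$ and $3-15t+20t^2-16t^5$.

\subsection{Result}

Table \ref{tab} lists the best attainable errors. None of them depends on the number of compliance periods.

\begin{table}[ht]
\centering
\begin{tabular}{l|l}
\hline
Noncompliance periods & Minimax root mean squared error\\
\hline
$s$ bounded & of order $N^{-1/2}$\\
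$\log N\ll s\le N^{o(1)}$ & $2^{-(1+o(1))\ell}$\\
$N^{1/3}\ll s\ll N^{1/2}$ & tends to $1/17$\\
$N^{1/2}\ll s\ll N$ & tends to $1/7$\\
$N\ll s$ & tends to $1/2$\\
\hline
\end{tabular}
\caption{Estimation of $\mu_g$ with fair coins and $\pi_g\ge1/2$.}\label{tab}
\end{table}

For a finite sample comparison, take $N=500{,}000$ and $s=100$. By Proposition \ref{unbiased}, every unbiased estimator of $\theta_g$ has a worst-case standard deviation above $6\times10^{11}$.

Now take $h=(1,-5/7,0,\dots)$. The bias of $\widehat\theta$ is at most $\eta_2(1-\pi_g)\le1/14$. By \eqref{parseval} with $\rho^2=1/s$, its standard deviation is at most $(1+\frac57\sqrt{272})/\sqrt N<0.019$. Its root mean squared error is thus below $0.074$, for every horizon and every law with $\pi_g\ge1/2$.

\section{Conclusions}\label{concl}

The estimands in this paper are those of \citet{PC}, extended to stochastic regimes. The closest later results are those of \citet{BP} for factorial experiments and \citet{Pi} for panels. The latter conditions on compliance within the window being studied, while our types describe the whole horizon. \citet{WCG} study subjects who comply at every visit using hidden Markov models. We place no model on the sequence of types.

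Our tools have several sources. Population recovery was introduced by \citet{DRWY}, and its treatment by analytic extrapolation is due to \citet{MS}, \citet{PSW} and \citet{DOS}. Theorem \ref{prob} is a reduction to that work. The duality between linear estimators and two-point bounds is developed by \citet{DL} and \citet{PW}. The truncation behind Theorem \ref{memory} follows \citet{CD}, and Appendix \ref{indep} adapts an idea of \citet{RR}. Our contributions are the outcome identity in Theorem \ref{ident} and the thresholds, exponents and limits for means and effects.

We have assumed known propensities and bounded outcomes. When $s$ is of the same order as $\log N$, we have determined the logarithm of the risk only up to a constant factor. The limits at the jumps in Theorem \ref{main}(iv) also remain open.

\appendix

\section{Proof of Theorem \ref{ident}}

Write $t=q+px$.

\emph{Part (i).} If $G_j=g_j$, then $M_j=0$. Otherwise $M_j=\one\{Z_j=z\}/e_j(z)$ for one value $z$ determined by $G_j$ and $g_j$. Hence the $j$th factor of $\Phi$ has mean $t^{\one\{G_j\ne g_j\}}$ given $(U,\overline Z_{j-1})$. Conditioning backwards from $j=T$ gives the identity. Since $0\le pM_j\le1$, each factor has nonnegative coefficients that sum to one.

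\emph{Part (ii).} We have $\alpha|I_j-1|\le1$, so $\|\Psi\|_1\le2^s$. For $|x|\le1$, the factors in $\Tc$ have modulus at most one. For $j\in\Tn$, condition on $(U,\overline Z_{j-1})$ and consider three cases.
\begin{itemize}
\item If $G_j=1-g_j$, the factor is zero.
\item If $G_j=g_j$, then $I_j$ has mean one and variance at most $1/\alpha$. The factor has second moment at most $1+\alpha|x|^2$.
\item If $G_j=\cc$, the factor is $\one\{Z_j=g_j\}\,t/q$. Its second moment is at most $|t|^2/q\le(q+p|x|^2)/q=1+\alpha|x|^2$.
\end{itemize}
Backward conditioning gives the bound.

\emph{Part (iii).} Fix $U$ and a treatment path $w$. These determine $u$ and all the histories $H_j$. By Assumption \ref{a5}, they also determine all the propensities. Therefore
\[
\E[u\Psi(x)\one\{\overline W_T=w\}\mid U],
\]
which is a sum over instrument paths, equals $u$ times a product of sums over single instruments. The $j$th sum is $t^{\one\{G_j\ne g_j\}}k_j(w_j\mid\overline w_{j-1})$, with $k_j$ as follows:
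\[
\begin{array}{l|l|l}
\text{period}&\text{label}&k_j(w_j\mid\overline w_{j-1})\\ \hline
j\in\Tc&G_j=\cc&e_j(w_j)\\
j\in\Tc&G_j\ne\cc&\one\{w_j=G_j\}\\
j\in\Tn&G_j=g_j&\one\{w_j=g_j\}\\
j\in\Tn&G_j=\cc&\one\{w_j=g_j\}\,e_j(g_j)/q\\
j\in\Tn&G_j=1-g_j&0
\end{array}
\]
Each $k_j$ is nonnegative, does not depend on $x$, and sums to at most one over $w_j$. So $r(U)=\sum_wu\prod_jk_j$ satisfies $|r(U)|\le1$. When $G=g$, the $k_j$ are the true transition probabilities of the treatments, and $r(U)=\E[u\mid U]$. \qed

\section{Proof of Lemma \ref{weights}}

All contours run counterclockwise. The sequences below are real by conjugate symmetry.

\emph{Part (a).} If $p=1/2$, take $h_k=(-1)^k$, for which $\beta(h)=0$. Otherwise put $\omega(t)=(1+t)/(1-t)$ and
\[
J(t)=\frac{\exp\{L(\omega(t)-1)\}}{t},\qquad
h_k=-\frac p{2\pi i}\oint_{|x|=1}x^kJ(q+px)\,dx .
\]
We have $\omega(q+px)=1/\alpha+\omega(x)/p$. Thus $\operatorname{Re}\omega$ equals $0$ on $|t|=1$, equals $1/\alpha$ on $|t-q|=p$, and lies between these values in the region between the circles. It follows that
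\[
|h_k|\le\frac p{q-p}\exp\{L(1/\alpha-1)\}.
\]
In that region, $J$ has a single pole, at $0$, with residue one. It is bounded near $t=1$, where the circles touch. Remove a small disc about $1$, apply the residue theorem, and shrink the disc. This gives
\begin{equation}\label{residue}
\one\{n=0\}-\langle h,(q+px)^n\rangle=\frac1{2\pi i}\oint_{|t|=1}t^nJ(t)\,dt .
\end{equation}
Since $|J|=\exp(-L)$ on the unit circle, $\beta(h)\le\exp(-L)$.

\emph{Part (b).} Now put
\[
J(t)=\frac{q^m}t\Big(\frac{1-qt}{q-t}\Big)^m,\qquad
h_k=-\frac p{2\pi i}\oint_{|x|=\rho}x^kJ(q+px)\,dx .
\]
The poles of $J$ in the unit disc are $0$, with residue one, and $q$, of order $m$. For $\rho\le1/2$ the contour surrounds only the second. Hence $h$ does not depend on $\rho$, vanishes for $k\ge m$, and satisfies \eqref{residue}. Since $|J|=q^m$ on the unit circle, $\beta(h)\le q^m$.

On $|x|=\rho$ we have
\[
p\rho\,|J(q+px)|=\frac{p\rho}{|q+px|}\Big(\frac{q\,|1+q-qx|}\rho\Big)^m\le(3q/\rho)^m .
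\]
The Cauchy--Schwarz inequality and Parseval's identity finish the proof. \qed

\section{Proof of Theorem \ref{main}}

\subsection{Upper Bounds}

Given any estimator $\widetilde\pi$ of $\pi_g$, set $\widehat\mu=\widehat\theta/\max(\widetilde\pi,\pi_0)$. Since $|\mu_g|\le1$ and $\pi_g\ge\pi_0$,
\begin{equation}\label{ratio}
|\widehat\mu-\mu_g|\le\big(|\widehat\theta-\theta_g|+|\widetilde\pi-\pi_g|\big)/\pi_0 .
\end{equation}
In this subsection, $\widetilde\pi$ is $\widehat\theta$ computed with $u\equiv1$. It then suffices to bound the error of $\widehat\theta$.

Lemma \ref{weights}(a) and $\|\Psi\|_1\le2^s$ give a mean squared error of at most
\[
\exp(-2L)+C4^sN^{-1}\exp\{2L(1/\alpha-1)\}.
\]
If $N\ge4^s$, take $L=(\alpha/2)\log(N/4^s)$. Otherwise use $\R_N(g)\le1$. This proves the upper bound in (ii).

Next write $\Psi(x)=\sum_k\Psi_kx^k$. Averaging Theorem \ref{ident}(ii) over $|x|=\rho\le1$ yields
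\begin{equation}\label{parseval}
\sum_k\rho^{2k}\,\E\Psi_k^2\le(1+\alpha\rho^2)^s\le\exp(s\rho^2).
\end{equation}
Use Lemma \ref{weights}(b) with $\rho^2=m/(4m+s)$. As $9\exp(1)<25$, we get $\E\langle h,\Psi\rangle^2\le q^{2m}(100+25s/m)^m$. Therefore
\begin{equation}\label{upper}
(100+25s/m)^m\le N\quad\Longrightarrow\quad\R_N(g)\le Cq^{2m}.
\end{equation}

\subsection{Lower Bounds}

In all our constructions, $u=Y_{T+1}\in[-1,1]$, and the other outcomes and covariates are constant. Giving every user type $g$ and an independent sign as outcome shows that $\R_N(g,e)\ge c/N$ for every design.

Let $s\ge1$, and let $f(t)=\sum_{n\le s}f_nt^n$ be real. For subsets $S,A$ of $\Tn$, define
\[
\Delta(S)=f_{|S|}\Big/\binom s{|S|},\qquad F(A)=\sum_{S:\,S\cap A=\emptyset}\Delta(S).
\]
From now on $A=\{j\in\Tn:Z_j\ne g_j\}$. We write $P_g$ and $\E_g$ for a user of type $g$.

\begin{lemma}\label{twopoint}
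If $|f_0|\le\pi_0$ and $\sum_{n\ge1}|f_n|\le1-\pi_0$, then for every design
\[
\R_N(g,e)\ge(f_0/\pi_0)^2\Big(1-\sqrt{2N\,\E_gF(A)^2/\pi_0}\Big).
\]
\end{lemma}

\begin{proof}
Choose a probability $\nu$ on the subsets of $\Tn$ with $\nu(\emptyset)=\pi_0$ and $\nu\ge|\Delta|$. Under hypothesis $\pm$, draw a set $S$ and a sign $\xi$ with probability $\{\nu(S)\pm\xi\Delta(S)\}/2$. Let $G_j=\cc$ on $S$ and $G_j=g_j$ elsewhere. Let $Y_{T+1}(w)=\xi$ if $w$ agrees with $g$ on $\Tn$, and let it be an independent fair sign otherwise. Then $\pi_g=\pi_0$ and $\mu_g=\pm\delta$, where $\delta=f_0/\pi_0$.

A record whose treatments disagree with $g$ on $\Tn$ has the same probability under both hypotheses. Agreement occurs exactly when $S\cap A=\emptyset$, and the treatments are then those of a type $g$ user. Such a record, with instruments $z$ and outcome $y$, has probability
\[
P_g(\overline Z_T=z)\,\{V(A)\pm yF(A)\}/2,\qquad V(A)=\nu\{S:S\cap A=\emptyset\}\ge\pi_0 .
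\]
Since $(\sqrt{V+F}-\sqrt{V-F})^2\le2F^2/V$, the squared Hellinger distance for one user is at most $2\E_gF(A)^2/\pi_0$. The total variation distance $v$ between the two samples is therefore at most $\{2N\E_gF(A)^2/\pi_0\}^{1/2}$.

Finally, $(\widehat\mu-\delta)^2+(\widehat\mu+\delta)^2\ge2\delta^2$. Integrating against the smaller of the two likelihoods shows that one of the two risks is at least $\delta^2(1-v)$.
\end{proof}

\begin{lemma}\label{walsh}
Suppose that $A$ contains each period of $\Tn$ independently with probability $p$. If $f$ has degree at most $\alpha s/3$ and a zero of order at least $m$ at $q$, then
\[
\E F(A)^2\le\|f\|_1^2\,\{m/(\alpha s)\}^m .
\]
\end{lemma}

\begin{proof}
Put $\zeta_j=p-\one\{j\in A\}$. These variables are independent, with mean zero and variance $pq$, and $F(A)=\sum_S\Delta(S)\prod_{j\in S}(q+\zeta_j)$. Write $f(q+px)=\sum_ka_kx^k$. In $F(A)$, the coefficient of a product of $k$ distinct $\zeta_j$ is
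\[
\sum_nf_n\frac{\binom{s-k}{n-k}}{\binom sn}q^{n-k}
=\binom sk^{-1}\sum_nf_n\binom nkq^{n-k}
=\binom sk^{-1}p^{-k}a_k .
\]
By orthogonality and $\binom sk\ge(s/k)^k$,
\[
\E F(A)^2=\sum_k\binom sk^{-1}\alpha^{-k}a_k^2\le\sum_{m\le k\le\alpha s/3}\Big(\frac k{\alpha s}\Big)^ka_k^2 .
\]
The factor $\{k/(\alpha s)\}^k$ decreases on this range, and $\sum_k|a_k|\le\|f\|_1$.
\end{proof}

We apply both lemmas with independent instruments, taking $P(Z_j\ne g_j)=p$ on $\Tn$ and fair coins on $\Tc$.

Let $f$ be $(q-t)^m$ times the Taylor polynomial of degree $C_1m$ of $(1-qt)^{-m}$ at $0$. The function $\{(q-t)/(1-qt)\}^m$ has modulus one on the unit circle. There it differs from $f$ by at most
\[
2^m\sum_{k>C_1m}\binom{m+k-1}kq^k\le2^mq^{C_1m/2}(1-\sqrt q)^{-m}\le1,
\]
if the integer $C_1=C_1(p)$ is large enough. So $|f|\le2$ on the circle. Parseval's identity and Cauchy--Schwarz give $\|f\|_1\le C\sqrt m$, while $f(0)=q^m$.

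Rescale $f$ so that $\|f\|_1=\pi_0/4$, and put $C_0=3(C_1+1)/\alpha$. The two lemmas give
\begin{equation}\label{lower}
s\ge C_0m\ \text{ and }\ (\alpha s/m)^m\ge N\quad\Longrightarrow\quad\R_N(g)\ge cq^{2m}/m .
\end{equation}

\subsection{Parts (i) And (iii)}

Write $\sigma=s/\log N$ and $\lambda=\log(2+\sigma)$, so that $\ell=(\log N)/\lambda$.

Fix $a\in(0,1)$ and take $m=\lfloor a\ell\rfloor$. If $m=0$, use $\R_N(g)\le1$. Otherwise, because $y\log(100+25s/y)$ increases in $y$,
\[
m\log(100+25s/m)\le a\,\frac{\log(100+25\sigma\lambda/a)}\lambda\,\log N .
\]
Since $100+25\sigma\lambda/a\le25(2+\sigma)^2/a$, the fraction is at most $2+\log_2(25/a)$. So \eqref{upper} always applies with $a=1/20$, which gives the upper bound in (i). If $\sigma\to\infty$, the fraction tends to one, and \eqref{upper} eventually applies for every fixed $a<1$.

Next fix $a>1$ and take $m=\lceil a\ell\rceil$. For $\sigma\ge1$ we have $m\le(a+1)\log N$, so $s/m\ge\sigma/(a+1)$. Hence there is a $\sigma_0(a)$ beyond which $s\ge C_0m$ and $\log(\alpha s/m)\ge\lambda/a$. Then \eqref{lower} applies. Taking $a=2$ gives the lower bound in (i) for $\sigma\ge\sigma_0(2)$. For smaller $\sigma$ we have $\ell\ge c\log N$, and the bound $c/N$ suffices.

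Finally, $\ell\to\infty$ exactly when $\log(1+s)=o(\log N)$. This completes (i). Letting $a$ tend to one from each side proves (iii).

\subsection{The Lower Bound In Part (ii)}

Take a lossy population recovery sample in dimension $|\Tc|$, and let $P_0$ be the probability of the zero string. Turn each observation into a user as follows. With probability $1/2$, code the string on $\Tc$ as in Theorem \ref{prob}, let $G=g$ on $\Tn$, and set $Y_{T+1}=1$. Otherwise generate a user of type $g$ with $Y_{T+1}=-1$.

Then $\pi_g\ge1/2$ and $\mu_g=(P_0-1)/(P_0+1)$. This function of $P_0$ has derivative at least $1/2$ on $[0,1]$. Hence $\R_N(g)\ge R^*(N,|\Tc|)/4$, and \eqref{psw} applies.

\subsection{Part (iv)}

Write a minimizer in the definition of $\eta_m$ as $Q(n)=\sum_{k<m}h_k\alpha^k\binom nk$, and set $h_k=0$ for $k\ge m$. Then $\langle h,(q+px)^n\rangle=q^nQ(n)$. By Theorem \ref{ident}(iii), the absolute bias of $\widehat\theta$ is at most $\eta_m(1-\pi_0)$. By \eqref{parseval} with $\rho^2=1/s$, its variance is $O(s^{m-1}/N)=o(1)$.

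Use the estimator of Theorem \ref{prob} as $\widetilde\pi$ in \eqref{ratio}. The root mean squared error of $\widehat\mu$ is then at most $\eta_m(1-\pi_0)/\pi_0+o(1)$. The estimator $0$ has error at most one. This proves the upper bound.

For the lower bound, we claim that
\begin{equation}\label{dual}
\eta_m=\sup_f\frac{|f_0|}{\sum_{n\ge1}|f_n|},
\end{equation}
where $f$ ranges over nonzero real polynomials with a zero of order at least $m$ at $q$. Such an $f$ satisfies $\sum_{n\ge0}f_nq^nQ(n)=0$, so the supremum is at most $\eta_m$.

Conversely, consider the space of sequences indexed by $n\ge1$ that tend to zero, with the supremum norm. In this space, $\eta_m$ is the distance from $(q^n)$ to the span of $(n^kq^n)$, $1\le k<m$. By the Hahn--Banach theorem, there is a sequence $(y_n)$ with $\sum_n|y_n|=1$ that annihilates this span and has $\sum_ny_nq^n=\eta_m$. The series $\eta_m-\sum_{n\ge1}y_nt^n$ thus has a zero of order at least $m$ at $q$. Truncate it, and subtract the Taylor polynomial of degree $m-1$ of the truncation at $q$. The subtracted polynomial tends to zero as the truncation grows. This proves \eqref{dual}.

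Now let $0<\delta<\min\{1,\eta_m(1-\pi_0)/\pi_0\}$. By \eqref{dual}, some fixed polynomial with the required zero has $f_0=\delta\pi_0$ and $\sum_{n\ge1}|f_n|\le1-\pi_0$. Lemma \ref{walsh} gives $N\E_gF(A)^2=O(N/s^m)\to0$. Lemma \ref{twopoint} then gives $\liminf\R_N(g)\ge\delta^2$. \qed

\subsection{Cross-Period Independence}\label{indep}

Each latent law used above has finite support, so it is the law of $\Gamma(\upsilon)$ for a function $\Gamma$ and a uniform variable $\upsilon$ on $[0,1)$. Let $X_0$ be uniform on $[0,1)$. Given shifts $b_0,\dots,b_{k-1}$, set $\upsilon=(kX_0+b_{\lfloor kX_0\rfloor})\bmod1$.

For every choice of shifts, $\upsilon$ is uniform, so $\pi_g$ and $\mu_g$ are unchanged. Moreover, $G$ is a function of $X_0$. Its coordinates are therefore independent given any history that includes $X_0$.

Now average over independent uniform shifts. With probability at least $1-N^2/k$, the users have distinct values of $\lfloor kX_0\rfloor$. On that event their latent variables are independent draws from the original law, and are independent of their covariates. Letting $k\to\infty$ transfers each lower bound to the model with cross-period independence.

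\section{Proofs of Corollary \ref{latre} and Proposition \ref{unbiased}}

\subsection{Regime Effects}

The upper bound follows from \eqref{effect}, since $|u(\Lambda_d-\Lambda_{d'})|\le B$.

In each lower bound construction, reserve one period $j^*\in\Tc$ with a fair coin, full compliance and no effect on $Y_{T+1}$. For part (ii), this means coding the string on $\Tc\setminus\{j^*\}$. Take $u=(2W_{j^*}-1)Y_{T+1}$. Let $d$ and $d'$ follow the design, except that they set $W_{j^*}$ to $1$ and $0$ respectively. Then $\Lambda_d,\Lambda_{d'}\le2$ and $\tau_g(d,d')=2\E[Y_{T+1}\mid G=g]$. The lower bounds carry over. \qed

\subsection{Unbiased Estimation}

Take independent instruments with $P(Z_j=1)=p$ on $\Tc$ and $P(Z_j\ne g_j)=p$ on $\Tn$. Obtain $G$ by changing $g$ on a set $S\subseteq\{0,\dots,T\}$, to $0$ in periods of $\Tc$ and to $\cc$ in periods of $\Tn$. Each period reveals whether $j\in S$ with probability $p$, and otherwise reveals nothing.

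On $\Tc$, put $b_j=q-p$ and $y_j=b_j/(1+b_j)$. On $\Tn$, put $b_j=1$ and $y_j=1/(s+1)$. Let $\nu'$ include each $j$ in $S$ independently with probability $y_j$. Let $\nu$ be the equal mixture of $\nu'$ and the point mass at $\emptyset$. For small $|\varepsilon|$, draw $(S,\xi)$ with probability
\[
\frac12\Big\{\nu(S)+\varepsilon\xi\prod_{j\in S}(-b_j)\Big\},
\]
and define the outcome as in Lemma \ref{twopoint}. Then $\pi_g\ge1/2$ and $\theta_g=\varepsilon$.

Only records that agree with $g$ on $\Tn$ contribute to the Fisher information at $\varepsilon=0$. Bound the denominators in that information using $\nu\ge\nu'/2$. The result is twice a product over periods. With $0/0=0$, a period in $\Tc$ contributes
\[
q(1-b_j)^2+p\Big\{\frac1{1-y_j}+\frac{b_j^2}{y_j}\Big\}=4pq .
\]
A period in $\Tn$ contributes $p/(1-y_j)=p(1+1/s)$. The information per user is thus at most $6p^s(4pq)^{|\Tc|}$. The Cram\'er--Rao inequality gives the claim. \qed

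\section{Proofs of Theorems \ref{anydesign} and \ref{memory}}

\subsection{Arbitrary Designs}

Draw the labels $g_j$, $j\in\Tn$, as independent fair bits, and run the design on a user of type $g$. The instruments through period $j$ depend only on earlier labels. Given those labels and instruments, $\one\{Z_j\ne g_j\}$ is a fair bit. Hence $A$ is uniform on the subsets of $\Tn$.

The function $F$ does not depend on the labels. So the average of $\E_gF(A)^2$ over types satisfies Lemma \ref{walsh} with $p=1/2$, and for each $f$ some type satisfies the same bound. Lemma \ref{twopoint} and the bound $c/N$ hold for every design. The proofs of the lower bounds in (i), (iii) and (iv) therefore apply with $p=q=1/2$. \qed

\subsection{Instrument Memory}

\emph{Upper bound.} Define $e_j^*(z\mid H_j)$ by substituting $\overline W_{j-1}$ for $\overline Z_{j-1}$ in $e_j$. This design satisfies Assumptions \ref{a3} and \ref{a5}. It has the same $\mu_g$ as $e$, because full compliers have $W_j=Z_j$ throughout. Let $\Psi^*$ be its polynomial weight, and let $R=\prod_je_j^*(Z_j)/e_j(Z_j)$ be the likelihood ratio.

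Under $e^*$, the increments of $\log R$ are bounded by $\log(q/p)$ in absolute value. Their conditional means are Kullback--Leibler divergences between Bernoulli laws with parameters in $[p,q]$. By convexity, these are at most $K$.

Choose $\gamma<1$ with $\gamma>\limsup KT/\log N$. Chebyshev's inequality for the martingale part of $\log R$ gives
\[
P_{e^*}(R>N^\gamma)=O\{(T+1)/\log^2N\}=o(1),
\]
uniformly over designs and laws. Fix $L$, and take $h$ from Lemma \ref{weights}(a). Since $s=0$, we have $|\langle h,\Psi^*\rangle|\le\sup_k|h_k|$. The sample mean of
\[
u\,\langle h,\Psi^*\rangle\,R\,\one\{R\le N^\gamma\}
\]
thus estimates $\theta_g$ with absolute bias at most $\exp(-L)+o(1)$ and variance at most $N^{\gamma-1}\sup_kh_k^2$. Apply \eqref{ratio} with Theorem \ref{prob}. Then let $N\to\infty$, followed by $L\to\infty$.

\emph{Lower bound.} Let $Z_0$ be a fair coin. Given $Z_0$, let the later instruments be independent, with success probability $p$ if $Z_0=0$ and $q$ if $Z_0=1$. Half of the users are full compliers, and the others have type $(0,\cc,\dots,\cc)$. For small $\varepsilon>0$, put
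\[
\mathcal S=\Big\{w:\ w_0=0,\ \sum_jw_j\le(p+\varepsilon)T\Big\}.
\]
For $w\in\mathcal S$, hypothesis $\pm$ sets $Y_{T+1}(w)=\pm1$ for full compliers and $\mp1$ for the others. Outside $\mathcal S$ the outcome is zero. Since $T\to\infty$, we have $\mu_g\to\pm1/2$.

Given $Z_0=0$, the two groups have the same distribution of instruments and treatments. The records then have the same law under both hypotheses. Given $Z_0=1$, the hypotheses differ only when $\overline W_T\in\mathcal S$. By Chernoff's bound, this has probability at most $\exp(-TK_\varepsilon)$, where $K_\varepsilon$ is the divergence of Bernoulli$(p+\varepsilon)$ from Bernoulli$(q)$.

As $\varepsilon\to0$, $K_\varepsilon\to K$. So for small fixed $\varepsilon$ this probability is $o(1/N)$, and the total variation distance between the samples tends to zero. The last step of Lemma \ref{twopoint} gives $\liminf\R_N^{\rm mem}\ge1/4$. \qed

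\end{document}
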